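# Hölder continuity versus state dimension in partial realization of linear switched systems

Claude

*Autonomous unpublished manuscript*

### A polynomial identity approach

**Abstract.** We determine how many states a partial-realization algorithm must use if its output is to be insensitive to noise. The data are the Markov parameters of order at most $N\le 2n-1$ of a linear switched system with $D$ modes and dimension at most $n$, and they range over the unit ball. Suppose the returned matrices must reproduce the data and depend on them Hölder continuously with exponent $\alpha\in(0,1]$. Then the least possible state dimension is $D^{\lfloor N/(2k)\rfloor}$, where $k=\lfloor 1/\alpha\rfloor$, up to a polynomial factor. For fixed $D\ge2$ and $N=2n-1$, every fixed exponent costs exponentially many states, and polynomially many suffice exactly when $\alpha=O(\log n/n)$. For arbitrary $N$ we give bounds in terms of the polynomial identities of $n\times n$ matrices.

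## 1 Introduction

**The main objective of the paper.** Petreczky and van Schuppen [13] showed that a linear switched system of dimension at most $n$ can be recovered from its Markov parameters of order at most $2n-1$. They noted that their procedure ignores measurement noise, and hoped that this could be repaired as it had been for linear systems. We determine how far such a repair can go when error is measured in the system matrices and the bound must hold uniformly over systems of dimension at most $n$.

**The class of systems.** A linear switched system (LSS) consists of $D$ linear systems, called modes, on a common state space. An external signal selects the active mode. The Markov parameters of order $N$ are indexed by sequences of $N$ modes.

**Motivation.** Error bounds for Hankel factorization deteriorate as the smallest nonzero singular value tends to zero. This happens whenever part of the system contributes weakly to the output. For linear systems a few extra states cure the problem: a shift register is a partial realization that depends affinely on the data. We show that switched systems admit no cure of comparable size.

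**Contribution of the paper.** Put $k=\lfloor1/\alpha\rfloor$ and $a=\lfloor N/(2k)\rfloor$. Assume that $N\le 2n-1$ and that the data lie in the unit ball.

- **A lower bound.** Every $\alpha$-Hölder partial-realization algorithm has dimension at least $D^a$ (Theorems 1–3). The obstruction persists for algorithms with bounded output that accept only minimal systems and whose error is measured up to a change of basis (Corollary 2, for $N=2n-1$).
- **A matching construction.** Dimension $D^a$ times a polynomial suffices, with Hölder constant $60n(N+1)$. No lower bound on any singular value is assumed (Theorem 1).
- **A factorization theorem for formal power series.** The Markov parameters of one order can be split into $k$ matrix factors of polynomial size, each depending on the data with Hölder exponent $1/k$ (Theorem 4).

**Polynomial identity approach.** The matrices of a small realization satisfy short polynomial relations. A product of $k+1$ relations vanishes to order $k+1$ under perturbation of the matrices. Its value is also a linear function of the Markov parameters. So changing the data by $\varepsilon$ in a suitable direction moves the matrices by at least a multiple of $\varepsilon^{1/(k+1)}$.

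**Related work.** Petreczky and Bako [12, Remark 4] observed that the realization algorithm is locally continuous once a basis of Hankel columns is fixed. Oymak and Ozay [11] bounded the error of the linear Ho–Kalman algorithm for perturbations that are small relative to the least nonzero Hankel singular value. A finite-sample bound for switched systems is given in [14]. These results concern particular algorithms. Hazewinkel [7] proved that multivariable linear systems in general have no continuous canonical form. His obstruction is topological and concerns realizations of minimal dimension. We know of no earlier bound relating the Hölder exponent to the state dimension.

Several of our tools are borrowed. Polynomials vanishing on small matrices were used as dimension witnesses by Navascués and Vértesi [8]. Layered realizations of homogeneous series go back to Nisan [9]. The factorization in Theorem 4 is a tensor-train decomposition [10, 17], in which singular values are shared among the factors as in balanced matrix factorizations [4]. The new point there is the Hölder estimate. Lemma 4 is a sketching result of a known kind; see [19].

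**Outline of the paper.** Sections 2 and 3 explain the problem and give an example. Sections 4 and 5 collect the background. Section 6 states the results, Section 7 proves them, and Section 8 discusses them. Appendix A contains the factorization theorem.

## 2 Informal problem formulation

**Linear systems.** Scalar Markov parameters $s_0,\dots,s_N$ are realized by the shift on $\mathbb R^{N+1}$ with input vector $e_1$ and output row $(s_0,\dots,s_N)$. An error of size $\varepsilon$ in the data causes an error of size $\varepsilon$ in the matrices.

**Switched systems.** Choose any rule $\sigma$ that assigns a partial realization of dimension $\nu$ to the data $S$ of each $n$-dimensional LSS. We wish to estimate $\sigma(S)$ from data corrupted by an error of norm at most $\varepsilon$.

A uniform estimation error $O(\varepsilon^\alpha)$ is achievable if and only if $\sigma$ is $\alpha$-Hölder. If it is, apply $\sigma$ to any exact data consistent with the measurement. Conversely, feed the estimator the midpoint of two exact data sets. The question is therefore how large $\nu$ must be for an $\alpha$-Hölder rule to exist.

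## 3 Numerical example

Take two modes and $N=36$. Suppose that one scalar Markov parameter, indexed by a word $w$ of length 36, equals $\varepsilon$ and all others vanish. We seek one system $\Sigma_0$, with zero Markov parameters, that can be corrected slightly to produce these data, whatever $w$ is.

Cut $w$ into $k$ blocks of length $L=36/k$. Write each block as $uqv$, where $|u|=\lfloor L/2\rfloor$ and $q$ is a letter. For each block, $\Sigma_0$ contains a binary tree that records $u$ and a reversed binary tree that checks $v$. Consecutive blocks share a root. The correction adds one edge per block, active in mode $q$ and of weight $\varepsilon^{1/k}$, from the leaf $u$ to the leaf $v$.

| $k$ | size of the correction | dimension of $\Sigma_0$ | lower bound |
|---|---|---|---|
| 1 | $O(\varepsilon)$ | 786430 | 262144 |
| 2 | $O(\varepsilon^{1/2})$ | 3067 | 512 |
| 3 | $O(\varepsilon^{1/3})$ | 568 | 64 |
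| 36 | $O(\varepsilon^{1/36})$ | 37 | – |

By Theorem 3, the last column applies to every $\Sigma_0$ that admits corrections of the stated size. To treat general data, we will need a substitute for the $k$th root of $\varepsilon$. Theorem 4 supplies it.

## 4 Linear switched systems

### 4.1 Notation

Let $Q=\{1,\dots,D\}$, and let $Q^\ell$ be the set of words of length $\ell$. For $w=q_1\cdots q_\ell$ put $A_w=A_{q_\ell}\cdots A_{q_1}$. For the empty word put $A_\varnothing=I$.

For a single matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $K^+$ is the Moore–Penrose inverse of $K$. For a tuple of matrices, $\|\cdot\|$ is the Euclidean norm of all entries.

### 4.2 Markov parameters and partial realizations

An LSS of dimension $\nu$, with $m\ge1$ inputs and $p\ge1$ outputs, is a system
$$\dot x=A_{q(t)}x+B_{q(t)}u,\qquad y=C_{q(t)}x,\qquad x\in\mathbb R^\nu .$$
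Initial states $x_1,\dots,x_d$ determine a finite family of input-output maps. Put $\bar m=mD+d$, $\bar p=pD$, and
$$B=[B_1,\dots,B_D,x_1,\dots,x_d],\qquad C=[C_1^T,\dots,C_D^T]^T .$$
As in [13], we identify the system and its initial states with the *representation* $R=(\{A_q\}_{q\in Q},B,C)$.

The Markov parameters of the family are derivatives of its maps with respect to the switching times. By [13, Lemma 1], those of order $\ell$ are the entries of
$$S_R(w)=CA_wB\in\mathbb R^{\bar p\times\bar m},\qquad w\in Q^\ell .$$
We call $S_R=(S_R(w))_{|w|\le N}$ the *data* of $R$. We call $R$ an *$N$-partial realization* of $S$ if $S_R=S$. For $M\ge1$, we call $R$ *$M$-bounded* if $A_q$, $B$ and $C$ all have norm at most $M$.

Minimal representations of dimension $n$ form a nonempty open set. For such a representation, the Hankel matrix $(S_R(uv))_{|v|,|u|\le n-1}$ has rank $n$ [13]. We denote its $n$th singular value by $s_n(S_R)$.

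## 5 Overview of polynomial identities

Identify $\varphi\in\mathbb R^{Q^\ell}$ with the homogeneous noncommutative polynomial $\sum_w\varphi_w w$. Put $\varphi(A)=\sum_w\varphi_wA_w$, so that $(\varphi\psi)(A)=\psi(A)\varphi(A)$. We call $\varphi$ an *identity* if $\varphi(A)=0$ for all real $n\times n$ matrices $A_1,\dots,A_D$. We use two classical facts; see also [15].

- **(I1)** There is no nonzero identity of degree less than $2n$ [2].
- **(I2)** A product of two non-identities is a non-identity. This is Amitsur's theorem that the ring of generic matrices is a domain [1].

**Definition 1.** Let $\mathcal V_\ell\subseteq\mathbb R^{Q^\ell}$ be the span of all scalar functions $w\mapsto cA_wb$ with $A_q\in\mathbb R^{n\times n}$ and $b,c^T\in\mathbb R^n$. Put $h_n(\ell)=\dim\mathcal V_\ell$.

The orthogonal complement of $\mathcal V_\ell$ consists of the identities of degree $\ell$. Hence (I1) gives
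$$h_n(\ell)=D^\ell\qquad(\ell\le 2n-1).\tag{1}$$
Multiplying by a letter and using (I2) shows that $h_n$ is nondecreasing. Directly from the definition,
$$f\in\mathcal V_\ell\quad\Longrightarrow\quad\big(w\mapsto f(uwv)\big)\in\mathcal V_{\ell-|u|-|v|}.\tag{2}$$
Thus $\mathcal V_{i+j}\subseteq\mathcal V_i\otimes\mathcal V_j$, and $h_n(i+j)\le h_n(i)h_n(j)$.

## 6 Main results of the paper

### 6.1 The Hölder partial-realization problem

Let $\mathcal M_{n,N}$ be the set of data $S$ of representations of dimension at most $n$ with $\|S\|\le1$.

**Definition 2.** An *algorithm of dimension $\nu$* is any map $\sigma$ that assigns to each $S\in\mathcal M_{n,N}$ an $N$-partial realization of $S$ of dimension $\nu$. It is *$\alpha$-Hölder with constant $\Lambda$* if
$$\|\sigma(S)-\sigma(S')\|\le\Lambda\|S-S'\|^\alpha\qquad(S,S'\in\mathcal M_{n,N}).$$
We write $\nu_\alpha(n,N)$ for the least dimension of an algorithm that is $\alpha$-Hölder with some constant.

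No restriction is placed on computational cost.

### 6.2 Solution of the problem

**Theorem 1 (Trade-off).** *Let $n,N\ge1$ and $0<\alpha\le1$. Put $k=\lfloor1/\alpha\rfloor$ and $a=\lfloor N/(2k)\rfloor$. Then*
$$\sqrt{h_n(2a)}\ \le\ \nu_\alpha(n,N)\ \le\ g\,h_n(a),$$
*where, with an absolute constant $c_0$,*
$$g=c_0D(N+1)^2\big(\bar p+n(Dn+\bar m)\log(N+2)\big).$$
*The upper bound is achieved with Hölder constant $60n(N+1)$. If $k=1$, the lower bound improves to $h_n(a)$. If $a<n$, and in particular if $N\le2n-1$, then*
$$D^{a}\le\nu_\alpha(n,N)\le g\,D^{a}.$$

**Corollary 1.** *Fix $D\ge2$ and $m,p,d$, and let $N=2n-1$.*

1. *If $\alpha>1/2$, then $\nu_\alpha(n,N)\ge D^{n-1}$.*
2. *For fixed $\alpha$, we have $\lim_{n\to\infty}\nu_\alpha(n,N)^{1/n}=D^{1/\lfloor1/\alpha\rfloor}$.*
3. *The dimension $\nu_{\alpha_n}(n,N)$ is polynomially bounded in $n$ if and only if $\alpha_n=O(\log n/n)$.*

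Thus the growth rate is a step function of $\alpha$, with jumps at $1/2,1/3,\dots$.

### 6.3 Stronger forms of the lower bound

The lower bound is witnessed by finitely many systems. They can be taken from any open set and attached with a small gain to any dominant system.

**Theorem 2 (Weak subsystems).** *Let $k,a\ge1$ and $2ka\le N$. Assume that $\nu<h_n(a)$ and, if $k\ge2$, that $\nu^2<h_n(2a)$. Every nonempty open set of $n$-dimensional representations contains finitely many whose data $S_1,\dots,S_t$ have the following property.*

*For each $M\ge1$ there is $c_M>0$ such that, for all data $S_*$ and all $0<\varepsilon\le1$,*
$$\max_j\|R_j-R_1\|\ge c_M\,\varepsilon^{1/(k+1)}$$
*whenever each $R_j$ is a $\nu$-dimensional $N$-partial realization of $S_*+\varepsilon S_j$ and $R_1$ is $M$-bounded.*

The next version has explicit constants.

**Theorem 3 (A rigid Markov parameter).** *Let $k,a\ge1$, and let $R$ be an $M$-bounded representation of dimension $\nu<D^a$. There is a word $w$ of length $2ka$ with the following property. Let $0<\varepsilon\le1$ and let $\hat R$ have dimension $\nu$. If the $(1,1)$ entry of $S_{\hat R}-S_R$ equals $\varepsilon$ at $w$ and vanishes at all other words of that length, then*
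$$\|\hat R-R\|\ge\frac{\varepsilon^{1/(k+1)}}{8a\nu^2M^{2a}}.$$

Finally, we treat error bounds of the form customary for Hankel factorization. Let $\operatorname{dist}(R,R')$ be the infimum of $\|R-R''\|$ over all $R''$ obtained from $R'$ by a change of basis.

**Corollary 2 (Minimal systems, up to isomorphism).** *Let $N=2n-1$, $k\ge1$ and $\nu<D^{\lfloor N/(2k)\rfloor}$. Let $\sigma$ be an algorithm of dimension $\nu$, defined only on those $S\in\mathcal M_{n,N}$ that come from minimal $n$-dimensional systems. Assume that $\sigma$ is bounded on each segment $\{\varepsilon S:0<\varepsilon\le1\}$. Suppose that, for some $\Lambda,\kappa,\alpha>0$ and $\gamma\ge0$,*
$$\operatorname{dist}(\sigma(S),\sigma(S'))\le\Lambda\,\frac{\|S-S'\|^\alpha}{s_n(S)^{\gamma}}\qquad\text{whenever }\|S-S'\|\le\kappa\,s_n(S).$$
*Then $\alpha-\gamma\le1/(k+1)$.*

In particular, for fixed $D\ge2$ and polynomial dimension, a Lipschitz bound of this form needs $\gamma\ge1-O(\log n/n)$.

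**Remark (Partial versus complete realization).** For $N\ge2n-1$ the data determine the input-output maps, so one might ask $\sigma$ to return a complete realization. No continuous $\sigma$ does so, in any dimension. Indeed, take the one-dimensional system with $A_1=\lambda$ and gain $\varepsilon$. In any complete realization of it, $A_1$ has the eigenvalue $\lambda$. Letting $\varepsilon\to0$ would make every real $\lambda$ an eigenvalue of the matrix $A_1$ of $\sigma(0)$.

## 7 Proof of the main results

### 7.1 Proof of the lower bounds

Let $b$ be the first column of $B$ and $c$ the first row of $C$. Put $\langle\varphi,S\rangle=\sum_w\varphi_wS(w)_{11}$ and $\|\varphi\|_1=\sum_w|\varphi_w|$.

A *chain of relations* for $R$ is a tuple of homogeneous polynomials $\varphi_0,\dots,\varphi_k$, of degrees $a,2a,\dots,2a,a$, such that
$$\varphi_0(A)b=0,\qquad\varphi_i(A)=0\quad(0<i<k),\qquad c\,\varphi_k(A)=0.\tag{3}$$
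These are $\nu$ linear conditions on each outer polynomial and $\nu^2$ on each inner one. The product $\varphi=\varphi_0\cdots\varphi_k$ has degree $2ka$.

**Lemma 1.** *Let $R$ be $M$-bounded, with a chain of relations as above. If $\delta=\|\hat R-R\|\le1/(2a)$, then*
$$|\langle\varphi,S_{\hat R}-S_R\rangle|\le(4aM^{2a}\delta)^{k+1}\prod_{i=0}^k\|\varphi_i\|_1 .$$

*Proof.* We have $\langle\varphi,S_R\rangle=0$ and
$$\langle\varphi,S_{\hat R}\rangle=\big[\hat c\,\varphi_k(\hat A)\big]\big[\varphi_{k-1}(\hat A)\big]\cdots\big[\varphi_1(\hat A)\big]\big[\varphi_0(\hat A)\hat b\big].$$
Each of the $k+1$ brackets vanishes at $\hat R=R$. Each is a linear combination, with the coefficients of $\varphi_i$, of products of at most $2a$ matrices. Passing from $R$ to $\hat R$ changes such a product by at most
$$M^{2a}\big((1+\delta)^{2a}-1\big)\le4aM^{2a}\delta .$$
So the $i$th bracket has norm at most $4aM^{2a}\delta\|\varphi_i\|_1$. ∎

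*Proof of Theorem 3.* We have $\nu+1\le D^a$ and $\nu^2+1\le D^{2a}$. So (3) has nonzero solutions $\varphi_i$, each supported on at most $\nu^2+1$ words. Scale $\varphi_i$ so that a coefficient of largest modulus, say at the word $w_i$, equals 1. Then $\|\varphi_i\|_1\le2\nu^2$.

Put $w=w_0\cdots w_k$. Since $\varphi_w=1$, we get $\langle\varphi,S_{\hat R}-S_R\rangle=\varepsilon$. If $\delta=\|\hat R-R\|\le1/(2a)$, Lemma 1 gives $\varepsilon\le(8a\nu^2M^{2a}\delta)^{k+1}$. If $\delta>1/(2a)$, the claim is immediate. ∎

*Proof of Theorem 2.* For the data $S$ of an $n$-dimensional representation, let $\tau(S)\in\mathcal V_{2ka}$ be the $(1,1)$ entry of $S$ restricted to $Q^{2ka}$. Fix $S_1$ from the given open set.

The differences $\tau(S)-\tau(S_1)$, with $S$ from that set, span $\mathcal V_{2ka}$. To see this, let $f$ be a linear functional annihilating them. Then $f(\tau(S_R))$ is a polynomial in $R$ that is constant on an open set. It is therefore constant, and taking $C=0$ shows that it is zero. Hence $f$ vanishes on $\mathcal V_{2ka}$. Choose $S_2,\dots,S_t$ so that their differences already span.

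Consider all products $\varphi=\varphi_0\cdots\varphi_k$ with
$$\varphi_0,\varphi_k\in\mathcal V_a,\qquad\varphi_i\in\mathcal V_{2a}\quad(0<i<k),\qquad\|\varphi_i\|_1=1\quad(0\le i\le k).$$
They form a compact set. No factor is an identity, since $\mathcal V_\ell$ is orthogonal to the identities. By (I2), no such product is orthogonal to $\mathcal V_{2ka}$. Hence there is $\eta>0$ with
$$\max_j|\langle\varphi,S_j-S_1\rangle|\ge\eta$$
for all of them.

By the assumptions on $\nu$, one of these products comes from a chain of relations for $R_1$. Put $\delta=\max_j\|R_j-R_1\|$. By Lemma 1, either $\delta>1/(2a)$ or $\eta\varepsilon\le(4aM^{2a}\delta)^{k+1}$. Both cases give the claim. ∎

*Proof of the lower bounds in Theorem 1.* The case $a=0$ is trivial. Let $a\ge1$, and suppose that an $\alpha$-Hölder algorithm $\sigma$ has dimension $\nu$ below the stated bound. Since $h_n(2a)\le h_n(a)^2$, Theorem 2 applies.

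Take $S_*=0$, an open set whose data lie in the unit ball, and $R_j=\sigma(\varepsilon S_j)$. A Hölder map on a bounded set is bounded, so one $M$ serves for all $\varepsilon$. We obtain
$$c_M\varepsilon^{1/(k+1)}\le\Lambda(2\varepsilon)^\alpha .$$
This fails as $\varepsilon\to0$, because $\alpha>1/(k+1)$. ∎

*Proof of Corollary 2.* Choose a small open set of minimal representations whose data lie in the unit ball and pairwise satisfy $\|S-S'\|\le\kappa s_n(S)$. This condition is invariant under scaling of the data. By (1), Theorem 2 applies with $a=\lfloor N/(2k)\rfloor$ and $S_*=0$.

Take $R_1=\sigma(\varepsilon S_1)$. For $j>1$, let $R_j$ be any isomorphic copy of $\sigma(\varepsilon S_j)$. Taking infima over these copies gives $c_M\varepsilon^{1/(k+1)}\le\Lambda'\varepsilon^{\alpha-\gamma}$, with $\Lambda'$ independent of $\varepsilon$. Now let $\varepsilon\to0$. ∎

### 7.2 Proof of the upper bound

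The following lemma generalizes the pair of trees in Section 3.

**Lemma 2.** *Let $L=s+1+t$ with $s,t\ge0$. Let $G:Q^L\to\mathbb R^{r'\times r}$ have all its entries in $\mathcal V_L$. Define the Euclidean spaces*
$$\mathcal X_j=\mathcal V_j\otimes\mathbb R^{r}\quad(0\le j\le s),\qquad\mathcal X_j=\mathcal V_{L-j}\otimes\mathbb R^{r'}\quad(s<j\le L).$$
*There are linear maps $A_q:\mathcal X_j\to\mathcal X_{j+1}$ whose composition along each $w\in Q^L$ is $G(w):\mathbb R^r\to\mathbb R^{r'}$. Only the maps from $\mathcal X_s$ depend on $G$. They do so linearly, and their squared Frobenius norms sum to at most $\sum_w\|G(w)\|_F^2$.*

*Proof.* View the elements of $\mathcal X_j$ as vector-valued functions on words. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$, applied to each component. Let $yq$ be the function equal to $y(u)$ at $uq$ and to zero at words not ending in $q$. Define
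$$
\begin{aligned}
A_qy&=\Pi_{j+1}(yq)&&(j<s),\\
(A_qy)(v)&=\textstyle\sum_{u\in Q^s}G(uqv)\,y(u)&&(j=s),\\
(A_qy)(v)&=y(qv)&&(j>s).
\end{aligned}
$$
By (2), these maps take values in the stated spaces.

Let $e_u$ be the indicator of $u\in Q^j$. For $f\in\mathcal V_{j+1}$, (2) gives $\langle f,(\Pi_je_u)q\rangle=f(uq)$. Hence $\Pi_{j+1}((\Pi_je_u)q)=\Pi_{j+1}e_{uq}$. So reading $u\in Q^s$ takes $\xi\in\mathbb R^r$ to $(\Pi_se_u)\otimes\xi$.

The entries of $u'\mapsto G(u'qv)$ lie in $\mathcal V_s$. Therefore the next letter $q$ produces the function $v\mapsto G(uqv)\xi$. The remaining letters evaluate this function.

The middle map is a restriction of the block matrix $(G(uqv))_{v,u}$, which gives the norm bound. ∎

*Proof of the upper bound in Theorem 1.* For each $\ell\le N$ we build a representation whose Markov parameters agree with $S$ in order $\ell$ and vanish in all other orders. Their parallel connection is $\sigma(S)$.

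For $\ell=0$, take $A_q=0$, $B=I_{\bar m}$ and $C=S(\varnothing)$.

For $\ell\ge1$, split $\ell$ into $k_\ell=\min(k,\ell)$ positive block lengths, as evenly as possible. Since $N<2k(a+1)$, each length is at most $2a+2$. It can therefore be written as $s+1+t$ with $s,t\le a+1$.

Theorem 4 of Appendix A gives one matrix factor per block. Apply Lemma 2 to each factor, and identify the last space of each block with the first space of the next. This produces $\ell+1$ layers, beginning with $\mathbb R^{\bar m}$ and ending with $\mathbb R^{\bar p}$. The state space is their orthogonal sum, with a fixed orthonormal basis. Let $B$ be the inclusion of the first layer and $C$ the projection onto the last. Let every $A_q$ vanish on the last layer. Then $CA_wB$ equals $S(w)$ if $|w|=\ell$, and zero otherwise.

Altogether there are at most $(N+1)^2$ layers. With $r$ as in Theorem 4, each has dimension at most
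$$\max(r,\bar m,\bar p)\,h_n(a+1)\le\max(r,\bar m,\bar p)\,D\,h_n(a).$$
So the total dimension is at most $g\,h_n(a)$.

There are at most $(N+1)^2$ groups of variable entries: one for each block and one for $\ell=0$. By Theorem 4, the group of a block changes in Euclidean norm by at most
$$30n\|S-S'\|^{1/k_\ell}\le60n\|S-S'\|^\alpha,$$
since $\alpha\le1/k_\ell$ and $\|S-S'\|\le2$. The final bound also holds for $\ell=0$. Summing squares gives the Hölder constant $60n(N+1)$.

The last assertion of Theorem 1 follows from (1). ∎

*Proof of Corollary 1.* Here $a=\lfloor(2n-1)/(2k)\rfloor$, and $g$ is polynomially bounded in $n$. This gives the first two parts. The dimension is polynomially bounded exactly when $a=O(\log n)$. Since $1/(2\alpha)\le k\le1/\alpha$, this is equivalent to $\alpha=O(\log n/n)$. ∎

## 8 Discussion and conclusions

**Systems identification.** For two or more modes and $N=2n-1$, the algorithms of [13] cannot be modified to have both polynomial dimension and a uniform parameter error $O(\varepsilon^\alpha)$ with fixed $\alpha$. This concerns errors in the matrices of an exact partial realization. It does not rule out accurate output prediction by a model that discards weak subsystems.

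**Longer horizons.** Theorem 1 is sharp up to the factor $g$ when $a<n$, and for every $N$ when $\alpha>1/2$. In the remaining range we have not closed the gap between $\sqrt{h_n(2a)}$ and $h_n(a)$. The gap already occurs for $n=1$, where $h_1(\ell)=\binom{\ell+D-1}{D-1}$.

## Appendix A. Hölder factorization of formal power series

### A.1 Main result

**Theorem 4.** *There is an integer $r=O(n(Dn+\bar m)\log(N+2))$, with an absolute implied constant, for which the following holds. Let $\ell_1,\dots,\ell_k\ge1$ have sum at most $N$. Put $r_0=\bar m$, $r_k=\bar p$, and $r_i=r$ for $0<i<k$. To each $S\in\mathcal M_{n,N}$ one can assign maps $G_i^S:Q^{\ell_i}\to\mathbb R^{r_i\times r_{i-1}}$ such that:*

1. *$S(x_1\cdots x_k)=G_k^S(x_k)\cdots G_1^S(x_1)$ for all $x_i\in Q^{\ell_i}$;*
2. *the entries of $G_i^S$ belong to $\mathcal V_{\ell_i}$;*
3. *for all $S,S'\in\mathcal M_{n,N}$,*
$$\Big(\sum_x\|G_i^S(x)-G_i^{S'}(x)\|_F^2\Big)^{1/2}\le30n\,\|S-S'\|^{1/k}.$$

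### A.2 Auxiliary results

Let $P,P'$ be positive semidefinite, let $0<\beta\le1$, and write $|K|=(K^TK)^{1/2}$. We use three standard inequalities.

- **(M1)** $\|P^\beta-P'^\beta\|\le\|P-P'\|^\beta$ [5, Chapter X].
- **(M2)** $Y^TP^\beta Y\preceq(Y^TPY)^\beta$ whenever $\|Y\|\le1$ [6].
- **(M3)** $\big\||K|-|K'|\big\|_F\le\sqrt2\,\|K-K'\|_F$ [3].

The rectangular cases follow by padding with zeros. Negative powers of $P$ are taken to be zero on $\ker P$.

**Lemma 3.** *Let $0<\theta<\beta\le1$ and $\varepsilon>0$. Suppose that $\|P-P'\|_F\le\varepsilon$ and $\|F-F'\|\le\varepsilon^\beta$, and that*
$$\|Fy\|\le\|P^\beta y\|,\qquad\|F'y\|\le\|P'^\beta y\|\qquad\text{for all }y.$$
*Then $\|FP^{-\theta}-F'P'^{-\theta}\|\le4\varepsilon^{\beta-\theta}$.*

**Lemma 4.** *Let $\mathcal C$ be the image of a polynomial map from $\mathbb R^\rho$ to a Euclidean space $Z$, of degree at most $\Delta$, where $\Delta\ge2$. Assume that $\mathcal C$ is closed under multiplication by real scalars. If $r\ge c_1\rho\log\Delta$, with $c_1$ an absolute constant, then there is a linear map $\Omega:\mathbb R^r\to Z$ with*
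$$\|z\|\le\|\Omega^Tz\|\le2\|z\|\qquad(z\in\mathcal C).$$

### A.3 Proof of Theorem 4

For $k=1$ take $G_1=S$. Assume from now on that $k\ge2$.

**Hankel blocks.** For $0\le i<k$, let $H_i=(S(uv))_{v,u}$, where $u$ ranges over the words $x_1\cdots x_i$ and $v$ over the words $x_{i+1}\cdots x_k$. This matrix has rank at most $n$. A prime will indicate the corresponding object for $S'$. Let $W_i$ be the sum of the row spaces of $H_i$ and $H_i'$, so that $\dim W_i\le2n$.

If a matrix $X$ has the same row indices as $H_{i-1}$, let $X[x]$ consist of those rows whose first block is $x$. For $1\le i<k$, let $E_x$ be the isometry that sends the basis vector with column index $(u,j)$ to the one with index $(ux,j)$. Then
$$H_iE_x=H_{i-1}[x],\qquad E_x^TW_i\subseteq W_{i-1},\qquad\sum_xE_xE_x^T=I.\tag{4}$$

**Compression.** Every vector of $W_i$ has the form
$$(u,j)\mapsto cA_uBe_j+c'A_u'B'e_j,$$
with two $n$-dimensional systems and row vectors $c,c'$. The set of all such vectors is closed under scalar multiplication. It is the image of a polynomial map of degree at most $N+2$ in $\rho=2n(Dn+\bar m+1)$ variables.

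Put $r=\lceil c_1\rho\log(N+2)\rceil$. For $0<i<k$, Lemma 4 gives a matrix $\Omega_i$ with $r$ columns, *independent of $S$ and $S'$*, such that
$$\|z\|\le\|\Omega_i^Tz\|\le2\|z\|\qquad(z\in W_i).\tag{5}$$
Put $\Omega_0=I$, which also satisfies (5). Define
$$K_i=H_i\Omega_i,\qquad P_i=|K_i|.$$
Let $\Gamma_i^T$ be the inverse of $\Omega_i^T|_{W_i}$ on its image, extended by zero on the orthogonal complement. Then $\|\Gamma_i\|\le1$, $\operatorname{rank}\Gamma_i\le2n$, and
$$K_i\Gamma_i=H_i,\qquad K_i'\Gamma_i=H_i'.\tag{6}$$
In particular, $K_i$ and $H_i$ have the same column space. The matrix $\Gamma_i$ depends on the pair $S,S'$ and is used only in the analysis.

**The factors.** With the convention $P_0^{\,0}=I$, define
$$
\begin{aligned}
G_i(x)&=P_i^{\,i/k}\,K_i^+\,K_{i-1}[x]\,P_{i-1}^{-(i-1)/k}\qquad(1\le i<k),\\
G_k(x)&=K_{k-1}[x]\,P_{k-1}^{-(k-1)/k}.
\end{aligned}
$$
These depend on $S$ alone.

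**Proof of Part 1.** Put $O_i=K_iP_i^{-i/k}$, so that $O_0=H_0$. For $1\le i<k$, the columns of $K_{i-1}[x]$ lie in the column space of $K_i$, by (4) and (6). Hence
$$O_iG_i(x)=K_iK_i^+K_{i-1}[x]\,P_{i-1}^{-(i-1)/k}=O_{i-1}[x].$$
Also $G_k(x)=O_{k-1}[x]$. Applying these identities in turn shows that $G_k(x_k)\cdots G_1(x_1)$ is the block of $H_0$ indexed by $x_1\cdots x_k$. That block is $S(x_1\cdots x_k)$.

**Proof of Part 2.** Each entry of $G_i(x)$ is a linear combination of entries of matrices $S(uxv)$, with coefficients independent of $x$. Apply (2).

**Proof of Part 3.** Assume that $S\ne S'$, and put $\varepsilon=2\sqrt2\,\|S-S'\|$. The rows of $H_i-H_i'$ lie in $W_i$. So (5) and (M3) give
$$\|K_i-K_i'\|_F\le2\|S-S'\|\le\varepsilon,\qquad\|P_i-P_i'\|_F\le\varepsilon.\tag{7}$$
Let $\mathbf G_i$ be the vertical stack of the matrices $G_i(x)$. Put $\beta=i/k$, $\theta=(i-1)/k$ and $\lambda=\sqrt{8n}$. We claim that
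$$\|\mathbf G_i-\mathbf G_i'\|\le4\lambda\,\varepsilon^{1/k}.\tag{8}$$

For $i=k$, apply Lemma 3 with $F=K_{k-1}$ and $P=P_{k-1}$, using (7).

For $i<k$, let $Y$ be the vertical stack of the matrices $Y_x=\Gamma_iE_x\Omega_{i-1}$. By (4) and (6),
$$K_{i-1}[x]=K_iY_x,\qquad K_{i-1}'[x]=K_i'Y_x,\tag{9}$$
with the same $Y_x$ in both identities. The columns of $E_x^T\Gamma_i^T$ lie in $W_{i-1}$. Hence (4) and (5) give
$$\|Y\|_F^2\le4\sum_x\|E_x^T\Gamma_i^T\|_F^2=4\|\Gamma_i\|_F^2\le\lambda^2 .$$
Define
$$F=(I\otimes P_i^\beta)Y/\lambda,\qquad F'=(I\otimes P_i'^\beta)Y/\lambda .$$
By (M1) and (7), $\|F-F'\|\le\varepsilon^\beta$. Since $P_i^\beta K_i^+K_i=P_i^\beta$, (9) gives
$$\mathbf G_i=\lambda FP_{i-1}^{-\theta},\qquad\mathbf G_i'=\lambda F'P_{i-1}'^{-\theta}.$$
For $i=1$ this already proves (8).

For $1<i<k$, (9) gives $Y^T(I\otimes P_i^2)Y=P_{i-1}^2$. Applying (M2) to the contraction $Y/\lambda$ yields
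$$F^TF\preceq\lambda^{-2\beta}P_{i-1}^{2\beta}\preceq P_{i-1}^{2\beta},$$
and likewise for $F'$. Lemma 3 now proves (8).

Finally, $\operatorname{rank}\mathbf G_i\le\operatorname{rank}K_{i-1}\le n$, so $\mathbf G_i-\mathbf G_i'$ has rank at most $2n$. Using $k\ge2$, we conclude that
$$\|\mathbf G_i-\mathbf G_i'\|_F\le\sqrt{2n}\cdot4\lambda\,\varepsilon^{1/k}=16n\,\varepsilon^{1/k}\le30n\,\|S-S'\|^{1/k}.\qquad∎$$

### A.4 Proof of the auxiliary results

*Proof of Lemma 3.* Put $\psi(t)=\max(t,\varepsilon)^{-\theta}$. The difference to be estimated equals
$$F\big(P^{-\theta}-\psi(P)\big)+F\big(\psi(P)-\psi(P')\big)+(F-F')\psi(P')+F'\big(\psi(P')-P'^{-\theta}\big).$$
We bound each term by $\varepsilon^{\beta-\theta}$.

The first and last terms have norm at most $\sup_{0<t<\varepsilon}t^\beta(t^{-\theta}-\varepsilon^{-\theta})\le\varepsilon^{\beta-\theta}$. The third has norm at most $\varepsilon^\beta\varepsilon^{-\theta}$.

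For the second, let $s,t\ge0$. Let $\mu_1\le\mu_2$ be the numbers $\max(s,\varepsilon)$ and $\max(t,\varepsilon)$ in increasing order. Then
$$s^\beta|\psi(s)-\psi(t)|\le\mu_2^\beta\mu_1^{-\theta}\big(1-(\mu_1/\mu_2)^\theta\big)\le\mu_2^{\beta-1}\mu_1^{-\theta}(\mu_2-\mu_1)\le\varepsilon^{\beta-\theta-1}|s-t|.$$
If $Pu=su$ and $P'u'=tu'$, then
$$u^TP^\beta\big(\psi(P)-\psi(P')\big)u'=s^\beta\big(\psi(s)-\psi(t)\big)u^Tu',\qquad u^T(P-P')u'=(s-t)\,u^Tu'.$$
Summing squares over orthonormal eigenbases of $P$ and $P'$ gives
$$\big\|P^\beta\big(\psi(P)-\psi(P')\big)\big\|_F\le\varepsilon^{\beta-\theta-1}\|P-P'\|_F\le\varepsilon^{\beta-\theta}.$$
Since $\|Fy\|\le\|P^\beta y\|$, this bounds the second term. ∎

*Proof of Lemma 4.* Let $U$ be the set of unit vectors in $\mathcal C$. It is symmetric, and we may assume that it is nonempty. We first bound its covering numbers.

Suppose that $U$ contains $J\ge2$ points at pairwise distance at least $\eta$, where $0<\eta\le2$. A random Gaussian hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, there are
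$$t=\rho+\lceil(2\pi/\eta)\log J\rceil$$
hyperplanes that avoid all the points and separate all pairs.

Warren's theorem [18] states that $t\ge\rho$ polynomials of degree at most $\Delta$ in $\rho$ variables have at most $(4e\Delta t/\rho)^\rho$ strict sign patterns. Apply it to the hyperplane equations composed with the polynomial map. With $y=J^{1/\rho}$, it gives
$$y\le4e\Delta\,\frac{4+2\pi\log y}{\eta}\le\frac{120\Delta\sqrt y}{\eta}.$$
Hence $J\le(120\Delta/\eta)^{2\rho}$. The same bound holds for the covering number $\mathcal N(U,\eta)$.

Let $\xi$ be a standard Gaussian vector in $Z$. Dudley's inequality [16, Theorem 8.1.3] gives
$$\mathbb E\sup_{z\in U}|\langle\xi,z\rangle|\le c_2\int_0^2\sqrt{\log\mathcal N(U,\eta)}\,d\eta\le c_3\sqrt{\rho\log\Delta}.$$
Let $X$ have $r$ independent standard Gaussian rows. The matrix deviation inequality [16, Theorem 9.1.1] gives
$$\mathbb E\sup_{z\in U}\big|\|Xz\|-\sqrt r\big|\le c_4\,\mathbb E\sup_{z\in U}|\langle\xi,z\rangle|.$$
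The constants $c_2,c_3,c_4$ are absolute. For large enough $c_1$, some $X$ therefore satisfies $\frac23\sqrt r\le\|Xz\|\le\frac43\sqrt r$ for all $z\in U$. Take $\Omega^T=3X/(2\sqrt r)$. ∎
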